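# Limits of the Common Lyapunov Function Test for Event-triggered Anytime Control of Linear Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the benefit of input buffering can be certified by the stability test of Quevedo, Gupta, Ma and Yüksel. The test describes the plant by the open-loop growth rate and the closed-loop decay rate of one Lyapunov function. We consider mean-square stability of noise-free, unstable, stabilizable linear plants of order $n$, with unconstrained inputs and i.i.d. outages of the channel or processor. The test is optimized over the control law, the Lyapunov function, the buffer size and the distribution of sequence lengths. With quadratic Lyapunov functions, the supremum of the certified outage probabilities equals the critical probability of the best controller without a buffer. With arbitrary Lyapunov functions of at least quadratic growth, it is larger by a factor less than $en$. We construct single-input plants for which the factor is $(e-o(1))n$. In contrast, the gain achieved by the anytime algorithm itself can be exponential in $n$.

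## I. Introduction

A controller which shares a network and a processor with other tasks will at times be unable to calculate a plant input. Sequence-based anytime control prepares for such outages by calculating future inputs in advance and storing them in a buffer [2]. Quevedo, Gupta, Ma and Yüksel [1] combined this method with an event-triggered sensor and an erasure channel. They gave a sufficient condition for stochastic stability in which the plant enters through two numbers. A Lyapunov function $V$ must contract by a factor $\rho$ under the control law, and the same function may grow by at most a factor $\alpha$ under zero input.

This description of the plant also underlies results for Markovian processor availability [3], random delays [4], several control laws [5] and two buffers [6]. These works refine the model of the resources and the analysis of the buffer. Dang, Ling and Quevedo recover the condition of [1] by another method. They note that a common Lyapunov function may be conservative and that necessary conditions are lacking [5, Remarks 4 and 9]. We are not aware of a bound on what a better choice of $V$ could achieve.

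Exact results are available for linear plants. Without a buffer, the critical outage probability for mean-square stabilization of a single-input plant is $M^{-2}$, where $M$ is the product of the moduli of the unstable eigenvalues [7], [8]. With sufficient memory and processing at the actuator, only the largest eigenvalue matters [9]. For switched linear systems, quadratic functions determine the joint spectral radius within a factor $\sqrt n$ [10]. That approximation does not answer the present question, since it inflates $\rho$ as well as $\alpha$ and thereby destroys the contraction.

In this note we compare the best outage probability $\varepsilon_T$ that the test of [1] can certify with the critical probability $\varepsilon_B$ of the unbuffered baseline algorithm. Both are optimized over the control law. For mean-square stability of noise-free, unstable, stabilizable linear plants of order $n$, with any number of unconstrained inputs and i.i.d. outages, we prove that
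$$
\varepsilon_B\le\varepsilon_T<en\,\varepsilon_B .
$$
Quadratic Lyapunov functions give exactly the lower end, and hence certify no gain over the best unbuffered controller. Suitable single-input plants attain the upper end asymptotically, including the constant $e$. The upper bound applies to every valid test for the algorithm which sees the plant only through $\alpha$ and $\rho$. For single-input plants whose eigenvalues are all unstable, we also determine the least possible $\sqrt\alpha$ to within $\pm1$.

The factor $en$ resembles the factor $\sqrt{en}$ in Schäffer's inequality for determinants and operator norms [11], [12]. Our extremal plants are built from polynomials of nearly constant modulus, for which we adapt ideas from the recent construction of flat Littlewood polynomials [13].

*Notation:* We write $|x|$ for the Euclidean norm and $\preceq$, $\prec$ for the orders on symmetric matrices. The class $\mathcal K_\infty$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ which vanish at zero. We put $\mathbb T=\mathbb R/\mathbb Z$ and $\mathsf e(t)=\exp(2\pi\mathrm it)$. The distance from $t$ to the nearest integer is $\langle t\rangle$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions on a torus, and the measure $|E|$ of a subset, refer to the uniform probability measure.

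## II. Event-triggered Anytime Control of Linear Plants

Consider the plant
$$
x(k+1)=Ax(k)+Bu(k),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb R^p. \tag{1}
$$
The sensor transmits when $|x(k)|\ge d$, where $d\ge0$ is fixed. A transmission succeeds with probability $q$. After a success, the processor completes $j\in\{0,\dots,\Lambda\}$ evaluations of a control law $\kappa$ with probability $p_j$. Here $\Lambda$ is the buffer size. Let $N(k)$ be the number of evaluations which are completed if the sensor transmits at time $k$. The following assumptions hold throughout.

**Assumption 1 (Plant).** The pair $(A,B)$ is stabilizable, and $A$ has spectral radius $\lambda_{\max}>1$.

**Assumption 2 (Resources).** The variables $N(k)$ are i.i.d., with $\mathbf{Pr}\{N(k)=j\}=qp_j$ for $j\ge1$. The *outage probability*
$$
\varepsilon\triangleq\mathbf{Pr}\{N(k)=0\}=1-q+qp_0
$$
lies in $(0,1)$.

The *baseline algorithm* applies $\kappa(x(k))$ if $|x(k)|\ge d$ and $N(k)\ge1$, and zero otherwise. The anytime *Algorithm A$_1$* of [1] starts with an empty buffer and updates it as follows.

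- If $|x(k)|\ge d$ and $N(k)\ge1$, the contents are replaced by the first $N(k)$ inputs of the nominal closed loop started at $x(k)$.
- If $|x(k)|\ge d$ and $N(k)=0$, the buffer is shifted by one place.
- If $|x(k)|<d$, the buffer is emptied.

The first entry is then applied, or zero if the buffer is empty.

A loop is *mean-square stable* if $\sup_k\mathbf E\{|x(k)|^2\}<\infty$ for every deterministic $x(0)$. For either algorithm, an initial run of outages gives
$$
\mathbf E\{|x(k)|^2\}\ge\varepsilon^k|A^kx(0)|^2. \tag{2}
$$
Stability therefore requires $\varepsilon\le\lambda_{\max}^{-2}$.

**Definition 1 (Certificate).** A *certificate* consists of functions $V$ and $\kappa$, and constants $\rho\in[0,1)$ and $\alpha\ge\rho$, such that
$$
\begin{aligned}
\varphi_1(|x|)\le V(x)&\le\varphi_2(|x|)&&\text{for all }x,\\
V(Ax+B\kappa(x))&\le\rho V(x)&&\text{for }|x|\ge d,\\
V(Ax)&\le\alpha V(x)&&\text{for all }x,
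\end{aligned} \tag{3}
$$
where $\varphi_1,\varphi_2\in\mathcal K_\infty$ and $\liminf_{s\to\infty}\varphi_1(s)/s^2>0$. It is *quadratic* if $V(x)=x^TPx$.

The inequalities (3) are those of Assumptions 1 and 4 in [1]. The results there bound $\mathbf E\{\varphi_1(|x(k)|)\}$, and the growth condition on $\varphi_1$ makes this a mean-square bound. No continuity, convexity or homogeneity is required of $V$ or $\kappa$.

The test of [1, Theorem 3 and Lemma 2] is
$$
\Omega\triangleq\alpha\,\mathbf E\{\rho^{\Delta-1}\}<1. \tag{4}
$$
Here $\Delta$ is the first return time to zero of the buffer length, regarded as the Markov chain which jumps to $N(k)$ if $N(k)\ge1$, and otherwise decreases by one unless it is zero.

We compare the suprema of the outage probabilities for which the following statements hold.

| Supremum | Statement |
|---|---|
| $\varepsilon_B$ | The baseline algorithm is mean-square stable for some $\kappa$. |
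| $\varepsilon_Q$ | Some quadratic certificate satisfies (4). |
| $\varepsilon_T$ | Some certificate satisfies (4). |
| $\varepsilon_A$ | Algorithm A$_1$ is mean-square stable for some $\kappa$. |

In the last three cases, $\Lambda$ and the distribution of $N(k)$ on $\{1,\dots,\Lambda\}$ may be chosen freely.

## III. Stability Tests: Preliminaries

Let $\alpha_T$ and $\alpha_Q$ be the infima of $\alpha$ over all certificates and over quadratic certificates, respectively.

**Lemma 1 (Reach of the test).** Every certificate has $\alpha\ge\lambda_{\max}^2$. Moreover, $\varepsilon_T=1/\alpha_T$ and $\varepsilon_Q=1/\alpha_Q$.

*Proof.* The first claim follows from $V(A^kx)\le\alpha^kV(x)$ and the growth of $\varphi_1$. Since $\mathbf{Pr}\{\Delta=1\}=\varepsilon$, we have $\Omega\ge\alpha\varepsilon$. If $N(k)\in\{0,\Lambda\}$, then either $\Delta=1$ or $\Delta>\Lambda$, so that $\Omega\le\alpha(\varepsilon+\rho^\Lambda)$. Now let $\Lambda\to\infty$. ∎

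A finer analysis of the buffer cannot extend this reach. Indeed, the scalar plant $x(k+1)=\sqrt\alpha\,x(k)+u(k)$, with $\kappa(x)=(\sqrt\rho-\sqrt\alpha)x$ and $V(x)=x^2$, has the constants $\alpha$ and $\rho$. By (2), it is unstable if $\alpha\varepsilon>1$. Thus no valid test which depends on the plant only through $(\alpha,\rho)$ certifies an outage probability above $\varepsilon_T$. This remains true for any other buffering rule that applies zero until the first evaluation is completed.

We next recall the modified Riccati map, see [8]. For $P\succeq0$ and $\theta\in(0,1)$, it is defined by
$$
x^T\mathcal R_\theta(P)x=\theta(Ax)^TP(Ax)+(1-\theta)\min_u(Ax+Bu)^TP(Ax+Bu).
$$
It is monotone in $P$, and continuous on $P\succ0$.

A pair $(\bar A,\bar B)$ is a *quotient* of the plant if $CA=\bar AC$ and $CB=\bar B$ for some matrix $C$ of full row rank $\nu\ge1$. We write $m=\operatorname{rank}\bar B$, and denote the Riccati map of the quotient by $\bar{\mathcal R}_\theta$. The next two lemmas are tools, obtained by standard dynamic programming and fixed point arguments.

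**Lemma 2 (Determinant bound).** For every quotient and every $\bar P\succ0$,
$$
\det\bar{\mathcal R}_\theta(\bar P)=\theta^m(\det\bar A)^2\det\bar P. \tag{5}
$$
There are states $\chi_1,\dots,\chi_\nu$ such that the baseline loop, with any law and outage probability $\theta$, satisfies
$$
\sum_{i=1}^\nu\mathbf E\{|Cx(k)|^2\mid x(0)=\chi_i\}\ge\nu\big(\theta^m(\det\bar A)^2\big)^{k/\nu},\qquad k\ge1. \tag{6}
$$

*Proof.* Let $\Pi$ be the orthogonal projector onto the range of $\bar P^{1/2}\bar B$. Then
$$
\bar{\mathcal R}_\theta(\bar P)=\bar A^T\bar P^{1/2}\big(I-(1-\theta)\Pi\big)\bar P^{1/2}\bar A,
$$
which gives (5).

For (6), we may assume $\det\bar A\ne0$. Put $y=Cx$. An outage occurs with probability $\theta$, independently of the past. Hence, for any law and any $d$,
$$
\mathbf E\{y(k+1)^T\bar Py(k+1)\mid x(k)\}\ge y(k)^T\bar{\mathcal R}_\theta(\bar P)y(k).
$$
By induction, $\mathbf E\{|y(k)|^2\}\ge y(0)^T\bar{\mathcal R}_\theta^k(I)y(0)$. Choose $\chi_i$ so that $C\chi_i$ is the $i$th unit vector. The sum in (6) is then at least $\operatorname{tr}\bar{\mathcal R}^k_\theta(I)\ge\nu(\det\bar{\mathcal R}^k_\theta(I))^{1/\nu}$, and (5) applies. ∎

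**Lemma 3 (The two sides of $\varepsilon_B$).** We have $0<\varepsilon_B<1$. Let $\varepsilon\in(0,1)$, and consider the statements:

(a) There is $P\succ0$ with $\mathcal R_\varepsilon(P)\prec P$.

(b) There is a quotient with $m\ge1$ and $(\det\bar A)^2\ge\varepsilon^{-m}$.

Then (a) holds if $\varepsilon<\varepsilon_B$, and (b) holds if $\varepsilon>\varepsilon_B$.

*Proof.* Suppose that (a) holds, and use the linear law which attains the minimum in $\mathcal R_\varepsilon(P)$. For $|x|\ge d$, the function $x^TPx$ contracts in expectation by a fixed factor. For $|x|<d$, its next value is bounded. The baseline loop is thus stable, and $\varepsilon\le\varepsilon_B$. By stabilizability, (a) holds for small $\varepsilon$, so $\varepsilon_B>0$. Also, $\varepsilon_B<1$ by (2).

If (b) holds, then (6) rules out stability for every $\theta>\varepsilon$, so $\varepsilon\ge\varepsilon_B$. It remains to show that one of (a) and (b) always holds.

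For $\delta>0$, map $P$ to $\mathcal R_\varepsilon(P)+\delta I$ divided by its trace. This is a continuous map of the compact convex set
$$
\big\{P:\ \operatorname{tr}P=1,\ P\succeq\delta(\operatorname{tr}AA^T+n\delta)^{-1}I\big\}
$$
into itself. Brouwer's theorem gives $\mathcal R_\varepsilon(P_\delta)+\delta I=t_\delta P_\delta$. If some $t_\delta\le1$, then (a) holds.

Otherwise $P_\delta\preceq\mathcal R_\varepsilon(P_\delta)+\delta I$ for all $\delta$. Let $P_0\neq0$ be a limit point as $\delta\to0$. Passing to the limit for each fixed pair $(x,u)$, and then minimizing over $u$, gives $P_0\preceq\mathcal R_\varepsilon(P_0)$.

The iterates $P_k=\mathcal R_\varepsilon^k(P_0)$ therefore increase. For some $k$, the matrices $P_k$ and $P_{k+1}$ have the same kernel $\mathcal S\ne\mathbb R^n$. Since $P_{k+1}\succeq\varepsilon A^TP_kA$, we have $A\mathcal S\subseteq\mathcal S$. Take the quotient with $\ker C=\mathcal S$. Then $P_k=C^T\bar PC$, where $0\prec\bar P\preceq\bar{\mathcal R}_\varepsilon(\bar P)$. By (5), $\varepsilon^m(\det\bar A)^2\ge1$. Stabilizability excludes $m=0$, so (b) holds. ∎

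## IV. Limits of the Test

**Theorem 1 (Quadratic certificates).** Under Assumptions 1 and 2, $\varepsilon_Q=\varepsilon_B$.

*Proof.* Let $\varepsilon<\varepsilon_B$. By Lemma 3, $\mathcal R_\varepsilon(P)\preceq\rho P$ for some $P\succ0$ and $\rho<1$. With $V(x)=x^TPx$, both $\min_uV(Ax+Bu)$ and $\varepsilon V(Ax)$ are at most $x^T\mathcal R_\varepsilon(P)x$. This gives a certificate with $\alpha=1/\varepsilon$. Hence $\alpha_Q\le1/\varepsilon_B$.

Conversely, take a quadratic certificate, a number $\varepsilon\in(\varepsilon_B,1)$ and the quotient in Lemma 3(b). By homogeneity, $\min_uV(Ax+Bu)\le\rho V(x)$ for all $x$. The positive definite form $\bar V(y)=\min\{V(x):Cx=y\}$ thus satisfies
$$
\bar V(\bar Ay)\le\alpha\bar V(y),\qquad\min_u\bar V(\bar Ay+\bar Bu)\le\rho\bar V(y).
$$
Choose coordinates in which $\bar V(y)=|y|^2$ and the first $m$ unit vectors span the range of $\bar B$. All rows of $\bar A$ have squared length at most $\alpha$, and the last $\nu-m$ rows have squared length at most $\rho$. Hadamard's inequality gives $\varepsilon^{-m}\le(\det\bar A)^2\le\alpha^m$. Hence $\alpha_Q\ge1/\varepsilon_B$, and Lemma 1 completes the proof. ∎

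For a fixed law, the condition (4) can hold in a larger region than the baseline condition of [1], as illustrated there. Theorem 1 shows that, with quadratic $V$, a suitable linear gain tolerates the same outage probabilities without any buffer.

For general certificates, put $c_1=1$ and $c_n=n^n/(n-1)^{n-1}$ for $n\ge2$. Note that $c_n<en$.

**Theorem 2 (Arbitrary certificates).** Under Assumptions 1 and 2, every certificate satisfies $\alpha\ge1/(c_n\varepsilon_B)$. Consequently,
$$
\varepsilon_B\le\varepsilon_T\le c_n\varepsilon_B. \tag{7}
$$

*Proof.* Given a certificate, define
$$
W(x)=\max\{V(x),\,1+\alpha\varphi_2(d)\}.
$$
Let $\kappa_d(x)=\kappa(x)$ for $|x|\ge d$, and $\kappa_d(x)=0$ otherwise. Since $\alpha>1$, (3) implies that, for some $c>0$ and all $x$,
$$
W(x)\ge c|x|^2,\qquad W(Ax)\le\alpha W(x),\qquad W(Ax+B\kappa_d(x))\le W(x). \tag{8}
$$
We run the baseline algorithm with this law at an auxiliary outage probability $\theta\in(0,1)$. By (8),
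$$
c\,\mathbf E\{|x(k)|^2\}\le\big(1+\theta(\alpha-1)\big)^kW(x(0)).
$$
Take $\varepsilon\in(\varepsilon_B,1)$ and the quotient in Lemma 3(b). Comparison with (6) as $k\to\infty$ gives $(\theta/\varepsilon)^m\le(1+\theta(\alpha-1))^\nu$. Using $\nu/m\le n$ and letting $\varepsilon\downarrow\varepsilon_B$, we obtain
$$
\theta/\varepsilon_B\le\big(1+\theta(\alpha-1)\big)^n,\qquad\theta\in(0,1).
$$
If $n=1$, let $\theta\to1$. If $n\ge2$, choose $\theta=1/((n-1)\alpha)$, which yields
$$
\frac1{\varepsilon_B}\le(n-1)\alpha\Big(1+\frac1{n-1}\Big)^n=c_n\alpha.
$$
Now (7) follows from Lemma 1 and Theorem 1. ∎

The bound on $\alpha$ extends to other moments. If (3) holds with $\liminf_{s\to\infty}\varphi_1(s)/s^\mu>0$ for some $\mu>0$, then $V^{2/\mu}$ gives a certificate. Hence $\alpha\ge(c_n\varepsilon_B)^{-\mu/2}$.

For single-input plants, the best certificate can be located much more precisely.

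**Theorem 3 (Single-input plants).** Suppose that Assumption 1 holds, that $B=b$ is a column, and that all eigenvalues of $A$ have modulus greater than one. Let $H_\star$ be the infimum of $\max_j|t_j|$ over all real polynomials
$$
g(z)=1+t_1z+\dots+t_Jz^J,\qquad J\ge1,
$$
with $g(A^{-1})=0$. Then
$$
H_\star-1\le\sqrt{\alpha_T}\le H_\star+1 .
$$

*Proof.* The pair $(A,b)$ is controllable, so $A^{-1}b,\dots,A^{-n}b$ form a basis.

For the upper bound, we use a weighted version of the gauge of the null controllable region, cf. [14]. Fix such a polynomial $g$ and $s\in(0,1)$. Define
$$
\|x\|=\min\Big\{\sup_{j\ge0}s^{-j}|u_j|:\ x=-\sum_{j\ge0}A^{-j-1}bu_j\Big\}.
$$
Since $A^{-j}$ decays exponentially, the minimum is attained and defines a norm.

Let $\kappa(x)$ be the first entry of a minimizing sequence. Then $|\kappa(x)|\le\|x\|$, and shifting the sequence gives $\|Ax+b\kappa(x)\|\le s\|x\|$. The identity $g(A^{-1})b=0$ gives $\|b\|\le s^{-J}\max_j|t_j|$. Therefore,
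$$
\|Ax\|\le\big(s+s^{-J}\max_j|t_j|\big)\|x\|.
$$
Thus $V(x)=\|x\|^2$ gives a certificate with $\rho=s^2$, and its inequalities hold for all $x$. Let $s\to1$, and then minimize over $g$.

For the lower bound, take any certificate and $W$ as in (8). Define a second norm by
$$
\|x\|_W=\inf\Big\{\sum_i|a_i|\sqrt{W(x_i)}:\ x=\sum_ia_ix_i\Big\},
$$
where the sums are finite. Applying (8) to each $x_i$ shows that
$$
\|x\|_W\ge\sqrt c\,|x|,\qquad\|Ax\|_W\le\sqrt\alpha\,\|x\|_W,\qquad\min_u\|Ax+bu\|_W\le\|x\|_W.
$$
There is hence a trajectory of (1) with $x(0)=b$ and $\|x(j)\|_W\le\|b\|_W$ for all $j$. From $bu(j)=x(j+1)-Ax(j)$, we obtain $|u(j)|\le1+\sqrt\alpha$. Moreover,
$$
b+\sum_{j=0}^{J-1}A^{-j-1}bu(j)=A^{-J}x(J)\to0\qquad(J\to\infty).
$$
A correction of $u(0),\dots,u(n-1)$ which tends to zero makes the left side vanish. This produces a polynomial $g$ with $g(A^{-1})b=0$, and thus $g(A^{-1})=0$ by controllability. It follows that $H_\star\le1+\sqrt\alpha$. ∎

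## V. Plants which Attain the Limit

By Theorem 3, an extremal plant corresponds to a polynomial with small coefficients whose zeros in the unit disc have a very small product. By Jensen's formula, such a polynomial must have a large geometric mean on a suitable circle.

Let $\mathcal P$ be the set of real polynomials with zero constant term and all coefficients in $[-1,1]$. For $L\ge1$ and a polynomial $X$, put
$$
r=e^{-1/(2L)},\qquad X_r(t)=L^{-1/2}X\big(r\,\mathsf e(-t)\big).
$$
For $X\in\mathcal P$, Parseval's identity gives
$$
\|X_r\|_2^2\le L^{-1}\sum_{k\ge1}e^{-k/L}\le1. \tag{9}
$$
We will show that $|X_r|$ can be made nearly constant at this maximal level. We begin with a standard consequence of the method of stationary phase [15, Ch. VIII].

**Lemma 4 (Spectrum of a chirp).** Let $\psi$ be complex and $\Phi$ real, both smooth on $[a,b]$. Suppose that $\Phi''$ has no zero and $|\Phi'(b)-\Phi'(a)|<1$. As $L\to\infty$, the modulus of
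$$
L^{-1/2}\sum_{a<k/L\le b}\psi(k/L)\,\mathsf e\big(L\Phi(k/L)-kt\big)
$$
converges in $\|\cdot\|_2$. The limit equals $|\psi(\tau)|/\sqrt{|\Phi''(\tau)|}$ at $t=\Phi'(\tau)\bmod1$, and vanishes off this arc.

*Proof.* By Parseval's identity, the squared norm tends to $\int_a^b|\psi|^2$. This is also the squared norm of the stated limit. By mean-square approximation, we may thus assume that $\psi$ has compact support in $(a,b)$. Poisson summation turns the expression into
$$
\sqrt L\sum_{j\in\mathbb Z}\int\psi(\tau)\,\mathsf e\big(L(\Phi(\tau)-(t+j)\tau)\big)\,d\tau.
$$
For fixed $t$, at most one term has a stationary point, and its modulus has the stated limit by the stationary phase formula. Two integrations by parts bound the sum of the other terms by $O(L^{-3/2})$. Pointwise convergence and convergence of the norms together imply convergence in norm. ∎

The next lemma concerns exponentially weighted coefficients, whereas the theorem of [13] concerns equal weights. The recursion in Step 1, and the plan of equalizing frequency components by quadratic phases and then packing their spectra, are to our knowledge due to [13]. We give a complete proof, using Gauss sums and a coloring of intervals for the packing.

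**Lemma 5 (Weighted flat polynomials).** As $L\to\infty$, $\sup_{X\in\mathcal P}\|X_r\|_1\to1$.

*Proof.* The upper bound follows from (9). For the lower bound, fix $\delta\in(0,1)$. All choices in Steps 1–3 are independent of $L$.

*Step 1: A nearly binary function.* Define $\phi_0=0$ and
$$
\phi_j(y_1,\dots,y_j)=\phi_{j-1}+\tfrac12(1-\phi_{j-1}^2)\cos2\pi y_j.
$$
By induction, $|\phi_j|\le1$. Also,
$$
\|\phi_j\|_2^2=\|\phi_{j-1}\|_2^2+\tfrac18\|1-\phi_{j-1}^2\|_2^2\ge\|\phi_{j-1}\|_2^2+\tfrac18\big(1-\|\phi_{j-1}\|_2^2\big)^2,
$$
so $\|\phi_j\|_2\to1$. Fix $J\ge2$ such that $\phi=\phi_J$ has $\|\phi\|_2\ge1-\delta$.

By construction,
$$
\phi(y)=\sum_{i=1}^R\big(\hat\phi_i\,\mathsf e(s_i\cdot y)+\overline{\hat\phi_i}\,\mathsf e(-s_i\cdot y)\big),\qquad\hat\phi_i\ne0,
$$
where the vectors $s_i\in\mathbb Z^J$ are distinct and each has last nonzero entry $1$. In particular, no two of them are parallel. We can therefore choose integer vectors $v,w_1,\dots,w_R$ such that
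$$
\ell_i\triangleq|s_i\cdot v|>0,\qquad s_i\cdot w_j=0\iff i=j.
$$
Put $a_i=2|\hat\phi_i|^2/\|\phi\|_2^2$. These numbers sum to one.

*Step 2: Separating the components.* Let $y$ be uniform on $[0,1)^J$ and put $\xi_i(y)=\langle s_i\cdot y\rangle$. These variables are uniform on $[0,\frac12]$ and pairwise independent.

Divide $[0,\frac12]$ into $K$ equal cells. Label the cells independently, using label $i$ with probability $a_i$, and let $U_i$ be the union of the cells labeled $i$. For a given labeling, define
$$
G_i=a_i^{-1}1_{\{\xi_i\in U_i\}},\qquad G=\prod_iG_i,\qquad Z_i=\mathbf E_y\Big\{\prod_{j\ne i}G_j\,\Big|\,\xi_i\Big\}.
$$

Let $y'$ be a conditionally independent copy of $y$ given $\xi_i$. The variables $\xi_j(y)$ and $\xi_j(y')$, $j\ne i$, are uniform and pairwise independent. They thus lie in distinct cells with probability $1-O(1/K)$. Averaging over the labels as well, we find
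$$
\mathbf E\{Z_i\}=1+O(1/K),\qquad\mathbf E\{Z_i^2\}=1+O(1/K).
$$
Similarly, $\mathbf E\{G\}=1+O(1/K)$. The function $G$ is bounded independently of $K$. By Chebyshev's inequality, there are therefore $K$ and a labeling with
$$
\int_{\mathcal G}G\,dy>\frac1{1+\delta},\qquad\mathcal G=\{y:\max_iZ_i\le1+\delta\}. \tag{10}
$$

Put $\mathcal I_i(y)=\xi_i(y)+\sigma\ell_i[-\frac12,\frac12]$. Remove from $\mathcal G$ all $y$ for which some $\mathcal I_i(y)$ contains an endpoint of a cell, with $\sigma>0$ so small that (10) still holds.

Consider the probability density proportional to $G1_{\mathcal G}$. Under it, $\mathcal I_i(y)$ lies in the interior of a cell of $U_i$. By the definition of $Z_i$ and (10), the density of $\xi_i$ is at most $2(1+\delta)^2/a_i$.

Draw $y^{(1)},\dots,y^{(S)}$ independently from this density, and write $\mathcal I_{ih}=\mathcal I_i(y^{(h)})$. By the Glivenko–Cantelli theorem, for all large $S$ there is a sample such that, for each $i$, no point lies in more than
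$$
D_i=2(1+\delta)^3S\sigma\ell_i/a_i
$$
of the intervals $\mathcal I_{i1},\dots,\mathcal I_{iS}$.

*Step 3: Packing.* By the prime number theorem, for large $S$ there are distinct odd primes $Q_i\in[D_i,(1+\delta)D_i]$, each larger than all the numbers $|s_j\cdot w_l|$. Fix such an $S\ge1/\delta$ and put $Q=\prod_iQ_i$.

For each $i$, color the intervals $\mathcal I_{ih}$ greedily from left to right. This gives colors $b_{ih}\in\{0,\dots,Q_i-1\}$ such that intervals of the same color are disjoint. Define
$$
E_{ih}=\{t\in\mathbb T:\ Qt\in\pm(b_{ih}+\mathcal I_{ih})\bmod Q_i\}.
$$

These sets are pairwise disjoint. Indeed, $\langle Qt\rangle$ lies in the interior of $U_i$, which determines $i$. Since $\mathcal I_{ih}\subset(0,\frac12)$, the value $Qt\bmod Q_i$ then determines the sign, the color and a point of $\mathcal I_{ih}$. These determine $h$.

Each $E_{ih}$ consists of $2Q/Q_i$ disjoint arcs of length $\sigma\ell_i/Q$. Hence
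$$
|E_{ih}|=\frac{2\sigma\ell_i}{Q_i}\ge\frac{a_i}{(1+\delta)^4S}. \tag{11}
$$

Every $s_i$ has an entry equal to $1$. The Chinese remainder theorem thus gives $z_h\in\mathbb Z^J$ such that, with suitable signs,
$$
s_i\cdot(y^{(h)}+z_h)\equiv\pm\big(b_{ih}+\xi_i(y^{(h)})\big)\pmod{Q_i}\qquad\text{for all }i.
$$
With $\omega_h=(y^{(h)}+z_h)/Q$, the midpoints of the arcs of $E_{ih}$ are
$$
\pm(s_i\cdot\omega_h+lQ_i/Q),\qquad0\le l<Q/Q_i. \tag{12}
$$

*Step 4: The coefficients.* For $h=1,\dots,S$, let
$$
\mathcal T_h=\{\tau:\ h\le(S+1)e^{-\tau}<h+1\}.
$$
These are disjoint bounded intervals in $(0,\infty)$. Choose $\Phi_h$ with
$$
\Phi_h'(\tau)=\frac\sigma Q\Big((S+1)e^{-\tau}-h-\frac12\Big).
$$
Put $w=\sum_jw_j/Q_j$. Define $X(z)=\sum_kX_kz^k$ by
$$
X_k=\phi\big(k\omega_h+k^2w+L\Phi_h(k/L)v\big)\qquad\text{if }k/L\in\mathcal T_h,
$$
and $X_k=0$ otherwise. Then $X\in\mathcal P$.

In lowest terms, $s_i\cdot w$ has the odd denominator $Q/Q_i$. The formula for the modulus of a quadratic Gauss sum gives, for all integers $k$,
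$$
\mathsf e(k^2s_i\cdot w)=\sum_{l=0}^{Q/Q_i-1}g_{il}\,\mathsf e(klQ_i/Q),\qquad|g_{il}|^2=Q_i/Q.
$$
On expanding $\phi$, we see that $X_r$ is a finite sum of expressions as in Lemma 4. On $\mathcal T_h$, their amplitudes and phases are
$$
\psi(\tau)=\hat\phi_ig_{il}e^{-\tau/2},\qquad\Phi(\tau)=(s_i\cdot\omega_h+lQ_i/Q)\tau+(s_i\cdot v)\Phi_h(\tau),
$$
together with the pairs $(\bar\psi,-\Phi)$.

By (12), the corresponding arcs are exactly the arcs of the sets $E_{ih}$, and are therefore disjoint. Thus $|X_r|$ converges in $\|\cdot\|_2$ to a function whose square on $E_{ih}$ is
$$
\frac{|\psi|^2}{|\Phi''|}=\frac{|\hat\phi_i|^2Q_i}{\sigma\ell_i(S+1)}=\frac{a_i\|\phi\|_2^2}{(S+1)|E_{ih}|}.
$$
Using (11), we conclude that
$$
\lim_{L\to\infty}\|X_r\|_1=\|\phi\|_2\sum_{i,h}\sqrt{\frac{a_i|E_{ih}|}{S+1}}\ge\frac{1-\delta}{(1+\delta)^2}\sqrt{\frac S{S+1}}.
$$
The right side tends to one as $\delta\to0$. ∎

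To pass to the geometric mean, we must control the set on which $X_r$ is small.

**Lemma 6 (Geometric mean).** As $L\to\infty$, $\sup_{F\in\mathcal P}\int_{\mathbb T}\log|F_r(t)|\,dt\to0$.

*Proof.* By (9), the integral is at most zero. Fix $\eta\in(0,\frac13)$. For large $L$, Lemma 5 gives $X\in\mathcal P$ with $\|X_r\|_1\ge1-\eta^3$. Then $\big\||X_r|-1\big\|_2^2\le2\eta^3$, so the set $E=\{|X_r|<1-\eta\}$ has measure at most $2\eta$.

Choose $2^j\in(L/2,L]$. The Rudin–Shapiro polynomials $R_1,R_2$ of degree $2^j-1$ have coefficients $\pm1$ and satisfy $|R_1|^2+|R_2|^2=2^{j+1}$ on the unit circle [16]. Put $Y^{(i)}(z)=(z/r)R_i(z/r)$. The coefficients of $Y^{(i)}$ have modulus at most $r^{-L}<2$, and
$$
1<|Y_r^{(1)}|^2+|Y_r^{(2)}|^2\le2.
$$
Let $\beta_1,\beta_2$ be independent and uniform on $[-\eta,\eta]$. Put
$$
\tilde X=X+\beta_1Y^{(1)}+\beta_2Y^{(2)},\qquad F=\tilde X/(1+4\eta)\in\mathcal P.
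$$

Off $E$, we have $|\tilde X_r|\ge1-3\eta$. At every $t$, some $|Y_r^{(i)}(t)|$ is at least $1/\sqrt2$. Moreover, for every complex $\zeta$,
$$
\mathbf E\{\log|\zeta+\beta_i|\}\ge\mathbf E\{\log|\beta_i|\}=\log\eta-1.
$$
Hence $\mathbf E\{\log|\tilde X_r(t)|\}\ge\log(\eta/4)$ for every $t$. Some choice of $\beta_1,\beta_2$ therefore gives
$$
\int_{\mathbb T}\log|F_r|\ge\log(1-3\eta)+2\eta\log(\eta/4)-\log(1+4\eta).
$$
This tends to zero with $\eta$. ∎

**Theorem 4 (Sharpness of the factor $en$).** Under Assumption 2, the supremum of $\varepsilon_T/\varepsilon_B$ over plants of order $n$ satisfying Assumption 1 is $(e-o(1))n$ as $n\to\infty$. The same holds for the supremum over single-input plants.

*Proof.* The upper bound is Theorem 2. For the lower bound, fix $\delta\in(0,1)$. The function $\xi e^{1-\xi}$ increases to $1$ on $[0,1]$ and decreases thereafter. We can thus choose $\eta\in(0,\delta)$ such that
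$$
\xi e^{1-\xi}\ge1-\eta\quad\Longrightarrow\quad|\xi-1|\le\delta. \tag{13}
$$
Put $L=n/(1+\delta)$. For large $n$, Lemma 6 gives $F\in\mathcal P$ with $\exp(2\int\log|F_r|)>1-\eta$.

Let $g=1+HF$ with $H>0$, and let $z_1,\dots,z_\nu$ be its zeros in $|z|<r$, counted with multiplicity. As $H\to\infty$, the polynomial $g/(1+H)$ tends to $F$ and has the same degree. Its geometric mean on $|z|=r$ thus tends to that of $F$. For large $H$, Jensen's formula gives
$$
r^{2\nu}\prod_{i=1}^\nu|z_i|^{-2}=\exp\Big(2\int_{\mathbb T}\log|g(r\,\mathsf e(t))|\,dt\Big)\ge(1-\eta)L(1+H)^2>1.
$$
In particular, $\nu\ge1$.

The zeros $z_i$ are closed under conjugation. Let $(A,b)$ be a real controllable pair of order $\nu$ with eigenvalues $1/z_i$. By the Cayley–Hamilton theorem, $g(A^{-1})=0$. Theorem 3 and Lemma 1 give $\varepsilon_T\ge(1+H)^{-2}$. Lemma 2, with $C=I$, gives $\varepsilon_B\le(\det A)^{-2}=\prod_i|z_i|^2$. Together with Theorem 2, this yields
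$$
(1-\eta)Le^{\nu/L}\le\frac{(\det A)^2}{(1+H)^2}\le\frac{\varepsilon_T}{\varepsilon_B}\le e\nu.
$$
By (13), $(1-\delta)L\le\nu\le(1+\delta)L=n$.

Finally, append $n-\nu$ states with dynamics $x'(k+1)=0$. The original plant is a quotient of the new one, so the bound on $\varepsilon_B$ persists. The bound on $\varepsilon_T$ persists on adding $|x'|^2$ to the functions $V$ from Theorem 3. The resulting plant has order $n$ and satisfies
$$
\frac{\varepsilon_T}{\varepsilon_B}\ge\frac{1-\delta}{1+\delta}\,e^{1-\delta}n.
$$
Since $\delta$ is arbitrary, the result follows. ∎

## VI. Stability with the Anytime Algorithm

The limit (7) does not apply to Algorithm A$_1$ itself. With long sequences, the algorithm reaches the threshold familiar from [9]. We include a proof which accounts for the event trigger.

**Lemma 7 (Reach of Algorithm A$_1$).** Under Assumptions 1 and 2, $\varepsilon_A=\lambda_{\max}^{-2}$.

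*Proof.* The upper bound follows from (2). Suppose that $\varepsilon\lambda_{\max}^2<1$, and choose $a\in(\lambda_{\max}^2,1/\varepsilon)$. Take a stabilizing linear law and a quadratic $V$ which contracts under it by a factor $\rho<1$. For some $c\ge1$,
$$
V(A^jx)\le ca^jV(x),\qquad j\ge0. \tag{14}
$$

Let $N(k)\in\{0,\Lambda\}$. Split the pattern $N(l),\dots,N(k-1)$ into an initial run of $j_0\ge0$ outages and a number of segments. A segment of length $j\ge1$ consists of one success followed by $j-1$ outages. Give the initial run the weight $ca^{j_0}$. Give a segment the weight $f_j=\rho^j$ if $j\le\Lambda$, and $f_j=c\rho^\Lambda a^{j-\Lambda}$ otherwise. Let $\Xi(l,k)$ be the product of the weights.

For large $\Lambda$,
$$
\Theta\triangleq\sum_{j\ge1}(1-\varepsilon)\varepsilon^{j-1}f_j\le\rho+\frac{ca(\rho\varepsilon)^\Lambda}{1-\varepsilon a}<1.
$$
Summation over all patterns gives
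$$
\sum_{k\ge0}\mathbf E\{\Xi(0,k)\}=\frac c{(1-\varepsilon a)(1-\Theta)}<\infty.
$$

If the buffer is empty before time $l$, and the sensor transmits at times $l,\dots,k-1$, then $V(x(k))\le\Xi(l,k)V(x(l))$. Put $D=\max_{|x|\le d}V(Ax)$. By considering the last time before $k$ at which the sensor was silent, we obtain
$$
V(x(k))\le\Xi(0,k)V(x(0))+D\sum_{l=1}^k\Xi(l,k).
$$
Since $\Xi(l,k)$ is distributed as $\Xi(0,k-l)$, the expectation is bounded uniformly in $k$. ∎

**Corollary 1 (Exponential gap).** Suppose that Assumptions 1 and 2 hold, that the plant has one input, and that all $n$ eigenvalues have modulus $\lambda>1$. Then
$$
\varepsilon_T/\varepsilon_A<en\,\lambda^{-2(n-1)}.
$$

*Proof.* Lemma 2 gives $\varepsilon_B\le\lambda^{-2n}$. Apply Theorem 2 and Lemma 7. ∎

The gap is caused by the absence of the constant $c$ in (3), as compared with (14). A long buffered sequence pays for this constant once per run of outages. A one-step bound has to absorb it into $\alpha$, which is charged at every step of the run.

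## VII. Numerical Examples

We use the formula $\varepsilon_B=M^{-2}$ for single-input plants [7], [8].

First, consider a controllable plant with characteristic polynomial $\lambda^2-(1+H)\lambda+2H$, where $H\ge6$. Both roots exceed $2$, and $M=2H$. The series
$$
\frac{1-(1+H)z+2Hz^2}{1-z}=1-Hz+Hz^2+Hz^3+\cdots
$$
vanishes at $A^{-1}$. Truncating and correcting it as in the proof of Theorem 3 gives $H_\star\le H$. Hence
$$
\frac{4H^2}{(1+H)^2}\le\frac{\varepsilon_T}{\varepsilon_B}\le4,
$$
so the constant $c_2=4$ cannot be reduced. For $H=6$, the eigenvalues are $3$ and $4$.

Next, consider any controllable single-input plant of order $20$ whose eigenvalues all have modulus $\sqrt2$. Here $M^2=2^{20}$ and $c_{20}<53.1$. The table lists the resulting values.

| Plant | $\varepsilon_B=\varepsilon_Q$ | $\varepsilon_T$ | $\varepsilon_A$ |
|---|---|---|---|
| Eigenvalues $3$ and $4$ | $1/144$ | between $1/49$ and $1/36$ | $1/16$ |
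| Order $20$, modulus $\sqrt2$ | $2^{-20}\approx9.5\times10^{-7}$ | below $5.1\times10^{-5}$ | $1/2$ |

For the second plant, Algorithm A$_1$ with long sequences tolerates outages at almost half of the time steps. No certificate establishes mean-square stability through (4) at a rate of even one outage in ten thousand steps.

## VIII. Conclusions

We have determined how far the common Lyapunov function test for event-triggered anytime control can be pushed for mean-square stability of noise-free linear plants under i.i.d. outages. Quadratic functions reach exactly the critical outage probability of the best unbuffered controller. General functions of at least quadratic growth gain a factor less than $en$, and this is asymptotically sharp. The algorithm itself can gain an exponential factor, and a test which certifies that gain must use more information about the plant than $\alpha$ and $\rho$. It remains open whether $c_n$ is the exact constant for each $n\ge3$, and which classes of nonlinear plants obey a similar limit.
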